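# A Short Proof of Polynomial-Time Mixing in Probabilistic Submodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular and supermodular functions define a broad class of distributions over sets, for which inference is often carried out by Gibbs sampling. Gotovos, Hassani, and Krause bounded the mixing time of this sampler in terms of the distance of the underlying function from modularity, using canonical paths and a combinatorial encoding. In this paper, we give a short, self-contained proof that needs neither. We replace the law of two independent samples by a weight that is invariant under exchanging elements between them, after which the spectral gap follows from three elementary inequalities. The proof covers both parts of their theorem, keeps the exponents, and reduces the prefactor from $2n^2$ to $2n$.

## 1 Introduction

Diversity and cooperation among items are commonly modeled by submodular and supermodular set functions. Exponentiating such a function gives a distribution over subsets [3], with the ferromagnetic Ising model as a familiar example. Exact inference in these models is intractable in general, so it is useful to know when a simple Markov chain can sample from them efficiently.

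Gotovos, Hassani, and Krause [7, Theorem 1] showed that the Gibbs sampler does so whenever the function is close to modular. Their proof routes a path between every two states, and controls the load on each transition through an injective encoding of the paths that use it.

We prove a stronger form of that theorem by a symmetry argument. The joint probability of two independent samples changes by a bounded factor when they exchange any number of elements. By paying this factor once, we make the exchanges exact symmetries, and the rest is linear algebra. The separate fast-mixing criterion [7, Theorem 3] has a different hypothesis and is not treated here.

## 2 Problem Setup

Let $V=\{1,\dots,n\}$ with $n\ge1$. Given $F:2^V\to\mathbb R$ and $\beta\ge0$, we consider the distribution $p(S)\propto\exp(\beta F(S))$ on subsets of $V$, and write $p_{\min}:=\min_S p(S)$.

**Distance from modularity** Define

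$$\delta(A,B):=F(A)+F(B)-F(A\cup B)-F(A\cap B),\qquad \zeta_F:=\max_{A,B\subseteq V}|\delta(A,B)|.$$

The function $F$ is submodular if $\delta\ge0$ everywhere, supermodular if $\delta\le0$ everywhere, and modular if both hold. In the first two cases, the bound of [7] is stated using the monotone part $f$ of a decomposition $F=c+m+f$, with $c$ constant and $m$ modular. Neither $c$ nor $m$ contributes to $\delta$, so $\zeta_f=\zeta_F$.

**Norms** For a positive weight $\mu$ on a finite set, we write $\langle g,h\rangle_\mu:=\sum_x\mu(x)g(x)h(x)$, and denote the corresponding norm by $\|\cdot\|_\mu$.

## 3 Sampling and Mixing Times

**The Gibbs sampler** Each step picks a uniformly random $v\in V$ and resamples its membership from $p$, conditionally on the rest of the current set. The transition matrix is thus $P=\frac1n\sum_v P_v$, where

$$(P_vg)(S):=\mathbb E_{X\sim p}\big[g(X)\,\big|\,X\setminus\{v\}=S\setminus\{v\}\big].$$

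Being a conditional expectation, $P_v$ is an orthogonal projection with respect to $\langle\cdot,\cdot\rangle_p$. Hence $P$ is self-adjoint and positive semidefinite, and

$$\langle g,(I-P)g\rangle_p=\frac1n\sum_{v\in V}\|g-P_vg\|_p^2. \tag{1}$$

**Mixing times** For $\epsilon\in(0,1)$, let $t_{\rm mix}(\epsilon)$ be the least $t$ such that $\|P^t(S,\cdot)-p\|_{\rm TV}\le\epsilon$ for all $S$. We use the standard spectral bound (see, e.g., [2]), which also underlies the canonical paths theorem. Its proof is included for completeness.

**Lemma 1.** *If $\tau\ge1$ and $\operatorname{Var}_p(g)\le\tau\langle g,(I-P)g\rangle_p$ for all $g$, then $t_{\rm mix}(\epsilon)\le\tau\log\frac1{\epsilon p_{\min}}$.*

*Proof.* On mean-zero functions, the eigenvalues of $P$ lie in $[0,1-1/\tau]$. Take $g=\mathbb 1_{\{S\}}/p(S)-1$, which has mean zero and satisfies $\|g\|_p^2\le1/p_{\min}$. Self-adjointness gives $P^tg=P^t(S,\cdot)/p-1$, so

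$$2\|P^t(S,\cdot)-p\|_{\rm TV}=\mathbb E_p|P^tg|\le\|P^tg\|_p\le e^{-t/\tau}/\sqrt{p_{\min}}.$$

At $t=\lfloor\tau\log\frac1{\epsilon p_{\min}}\rfloor$, the distance is at most $\frac e2\epsilon\sqrt{p_{\min}}$, which is below $\epsilon$ because $p_{\min}\le\frac12$. $\square$

## 4 Theoretical Results

The following is Theorem 1 of [7], with $2n$ in place of $2n^2$.

**Theorem 1.** *For every $F:2^V\to\mathbb R$, the Gibbs sampler satisfies*

$$t_{\rm mix}(\epsilon)\le 2nK\log\left(\frac1{\epsilon p_{\min}}\right)$$

*with $K=\exp(2\beta\zeta_F)$. For submodular or supermodular $F$, the same holds with $K=\exp(\beta\zeta_f)$.*

**Symmetrization** Call two ordered pairs of sets equivalent if they have the same union and the same intersection. For equivalent pairs $(A,B)$ and $(C,D)$,

$$\frac{p(A)p(B)}{p(C)p(D)}=\exp\big(\beta(\delta(A,B)-\delta(C,D))\big)\le K. \tag{2}$$

Indeed, two values of $\delta$ differ by at most $2\zeta_F$, and by at most $\zeta_F$ when $\delta$ does not change sign. Let $w(A,B)$ be the minimum of $p(C)p(D)$ over all pairs $(C,D)$ equivalent to $(A,B)$. Then $w$ is positive and constant on equivalence classes, and

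$$w(A,B)\le p(A)p(B)\le K\,w(A,B). \tag{3}$$

**Proof of Theorem 1** For $v\in V$, consider the map on pairs $(A,B)$ that moves $v$ to the other set if it lies in exactly one of them, and does nothing otherwise. Let $T_v$ act on functions of pairs by composition with this map. The map preserves unions and intersections, and therefore preserves $w$.

It follows that $T_1,\dots,T_n$ are commuting isometries for $\|\cdot\|_w$ with $T_v^2=I$. They are thus self-adjoint, and share an orthonormal eigenbasis with eigenvalues $\pm1$. Any signs $s_1,\dots,s_n$ satisfy $(1-s_1\cdots s_n)^2\le\sum_v(1-s_v)^2$, because a negative product has a negative factor. Expanding in the eigenbasis gives, for every function $h$ of pairs,

$$\|h-T_1\cdots T_nh\|_w^2\le\sum_{v\in V}\|h-T_vh\|_w^2. \tag{4}$$

Now fix $g:2^V\to\mathbb R$, and set $h(A,B):=g(A)$ and $h_v(A,B):=(g-P_vg)(A)$. The difference $h-h_v$ depends only on $A\setminus\{v\}$, so it is fixed by $T_v$. The triangle inequality and the left half of (3) give

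$$\|h-T_vh\|_w=\|h_v-T_vh_v\|_w\le2\|h_v\|_w\le2\|g-P_vg\|_p. \tag{5}$$

Exchanging every element turns $(A,B)$ into $(B,A)$, so $(T_1\cdots T_nh)(A,B)=g(B)$. Therefore,

$$
\begin{aligned}
\operatorname{Var}_p(g)&=\frac12\sum_{A,B}p(A)p(B)\big(g(A)-g(B)\big)^2\\
&\le\frac K2\,\|h-T_1\cdots T_nh\|_w^2&&\text{by (3)}\\
&\le\frac K2\sum_{v}\|h-T_vh\|_w^2&&\text{by (4)}\\
&\le2K\sum_{v}\|g-P_vg\|_p^2&&\text{by (5)}.
\end{aligned}
$$

By (1), Lemma 1 applies with $\tau=2nK$. $\square$

This completes the proof. Appendix A gives an optional refinement of (5) that also removes the factor of two.

## 5 Further Related Work

The closest work is the original proof of Gotovos et al. [7]. The ratio bound (2) is their observation, and appears inside the proof of their Lemma 1. They combine it with a family of paths, a case-dependent encoding and its injectivity proof, a lower bound on edge capacities, and the congestion theorem of Sinclair [15]. The weight $w$ and inequalities (4) and (5) replace these four ingredients. Their encoding, in the style of Jerrum and Sinclair [10], also rests on exchanging elements between two states, but summing along paths costs a factor of $n$ that (4) avoids. Li et al. [12] proved related bounds under matroid constraints using multicommodity flows, while Rebeschini and Karbasi [13] gave fast-mixing conditions of Dobrushin type.

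The tools we use are classical. Inequality (4) is an operator form of Enflo's inequality between the diagonals and the edges of a cube [5]. Bounding a variance by exchanging coordinates with an independent copy is the idea behind the Efron–Stein inequality [4, 16]. Grouping pairs by union and intersection is familiar from correlation inequalities, where it is called folding [17]. Comparing two weights of bounded ratio follows Holley and Stroock [9]. Our contribution is to make this comparison on pairs of states, against the invariant weight $w$. We have not found this argument in the literature.

One could instead compare $p$ itself with a product distribution, as in [1, Lemma 2.2]. This requires a modular function uniformly close to $F$. For submodular $F$, Feige et al. [6] provide one within $\zeta_F/2$, which gives another route to a linear prefactor in the second part of Theorem 1. For arbitrary $F$, a dimension-free approximation is the Kalton–Roberts theorem [11], whose proof uses the expanders of Pippenger [14] (see [9] for recent progress on its nearly additive version). The error bound $12.65\,\zeta_F$ of [6] leads to an exponent far above $2\beta\zeta_F$, and so does not recover the first part. Working with pairs requires no modular approximation.

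## 6 Conclusion

We proved the polynomial-time mixing theorem of [7] from first principles, treating general, submodular, and supermodular functions in a single argument, and saving a factor of $n$. The structure of $F$ enters only through (2), so the same bound holds for any positive distribution on $2^V$ that satisfies this exchange inequality.

## A Removing the Factor of Two

**Proposition A.1.** *For all $g$, we have $\operatorname{Var}_p(g)\le nK\langle g,(I-P)g\rangle_p$. Consequently, Theorem 1 holds with $n$ in place of $2n$.*

*Proof.* Fix $v$, and write $S^v$ for $S$ with the membership of $v$ flipped. Only pairs $(A,B)$ that disagree at $v$ contribute to $\|h-T_vh\|_w^2$. Such a pair is equivalent to $(A^v,B^v)$, so $w(A,B)$ is at most both $p(A)p(B)$ and $p(A^v)p(B^v)$. Hence

$$w(A,B)\left(\frac1{p(A)}+\frac1{p(A^v)}\right)\le p(B)+p(B^v).$$

The right-hand side sums to one over the sets $B$ that disagree with $A$ at $v$. It follows that

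$$\|h-T_vh\|_w^2\le\sum_A\frac{p(A)p(A^v)}{p(A)+p(A^v)}\big(g(A)-g(A^v)\big)^2=2\|g-P_vg\|_p^2.$$

The equality is the variance formula for a two-point distribution, with each $\{A,A^v\}$ counted twice. Using this bound instead of (5) in the proof of Theorem 1 gives the claim. $\square$

For modular $F$, we have $K=1$ and $p$ is a product distribution, whose Gibbs sampler has spectral gap exactly $1/n$ (see, e.g., [8]). The variance bound of Proposition A.1 is therefore sharp in this case.
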